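# How Much Can a Smaller Kernel Gain in Convolution Nuclear Norm Minimization?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convolution Nuclear Norm Minimization (CNNM) completes a series of length $m$ using a kernel of size $k$. At $k=m$ it is $\ell_1$ minimization of the Fourier transform ($\mathrm{DFT}_{\ell_1}$), and its known guarantee never favors a smaller kernel. We determine, nearly exactly, how much a smaller kernel can gain in exact recovery. Fix $k/m$ in $(1/2,1)$. At every scale $r\le m/2$ we construct series of convolution rank about $r$ that CNNM forecasts $\Theta(m)$ steps ahead and restores from $\Theta(m/\log^3m)$ arbitrarily missing entries, while $\mathrm{DFT}_{\ell_1}$ fails at horizon $O(m/r)$. For $r=m/2$ it fails at horizon one. A gain of order $r$ is the largest possible. For fixed $k/m<1/2$ and polynomial dynamic range, the forecasting gain over worst-case phases is at most logarithmic. When $\mathrm{DFT}_{\ell_1}$ must fail with polylogarithmically many missing entries for every choice of phases, the best gain at polynomial dynamic range is $m^{1/2+o(1)}$. Finally, every ratio $k/m\in(0,1)$ is essentially the only good one for some series.

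## 1 Introduction

Can a shorter kernel see further into the future? The question comes from Liu and Zhang [1], who treat forecasting as a completion problem. Its univariate form is the following.

**Problem 1.1 (Completion with Arbitrary Sampling).** Recover $x\in\mathbb R^m$ from its entries in a set $\Omega$, when $h=m-|\Omega|$ arbitrarily placed entries are missing. In forecasting, these are the last $h$ entries.

Let $\mathcal A_k(y)$ be the $m\times k$ matrix whose columns are the circular shifts of $y$ by $0,\dots,k-1$ positions. CNNM is the program
$$\min_{y\in\mathbb R^m}\|\mathcal A_k(y)\|_*\quad\text{s.t.}\quad y_t=x_t\ \ (t\in\Omega).\tag{1}$$
Write $r_k$ and $\mu_k\ge1$ for the rank and coherence of $\mathcal A_k(x)$. The main theorem of [1] says that $x$ is the unique minimizer if
$$h<\frac{k}{4\mu_kr_k}.\tag{2}$$
For $k=m$, program (1) is $\mathrm{DFT}_{\ell_1}$, which succeeds whenever $h<m/(2r_m)$ by the theorem of Donoho and Stark [2].

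The reason to use CNNM is the freedom to take $k<m$. Liu and Zhang observe better results with smaller kernels and attribute them to a smaller ratio $r_k/k$. However, this ratio is always minimized at $k=m$ (Lemma 2.1). So $\mathrm{DFT}_{\ell_1}$ already solves every instance covered by (2), and the basic question remains open.

**Question 1 (Value of the Kernel Size).** For a given series, how many more missing entries can CNNM tolerate than $\mathrm{DFT}_{\ell_1}$? Which kernel sizes achieve this?

To our knowledge, later work does not answer it. The guarantee for inductive CNNM [3] covers at most $k/(2r_k)$ missing entries, so it too stays within the Donoho–Stark range. Other variants change the program through a learned transform [4] or a reflective boundary [5]. The closest comparison is by Xu et al. [6], who show that Hankel nuclear norm minimization resolves close off-grid frequencies where atomic norm minimization fails. Their worst-case guarantee again bounds the product of the rank and the number of missing entries. Hankel forecasting of damped exponentials is studied in [7].

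Our answer rests on an effect that rank does not detect. The $\ell_1$ norm charges every active frequency equally. With $k<m$, CNNM charges almost nothing for a frequency whose atom is nearly spanned by stronger neighbors. This leads to the following contributions.

- ⋄ For $1/2<k/m<1$, the forecast horizon can exceed both (2) and the true horizon of $\mathrm{DFT}_{\ell_1}$ by a factor of order $r_k$. This is optimal. Under arbitrary sampling we lose only a factor $\log^3m$.
- ⋄ Every kernel ratio is needed. For example, there is a series for which $k=m/2$ tolerates $\Theta(m/\log^3m)$ missing entries, while two missing entries defeat every $k\notin[0.49m,0.51m]$.
- ⋄ A gain of $m^{1/2-o(1)}$ is possible for all phases at once.
- ⋄ At polynomial dynamic range, both the exponent $1/2$ and the forecasting threshold $k/m=1/2$ are sharp.

Section 2 collects the tools, Section 3 states and discusses the results, Section 4 proves them, and Section 5 lists open questions.

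## 2 Notations and Preliminaries

### 2.1 Summary of Main Notations

Times and frequencies lie in $\mathbb Z_m=\{0,\dots,m-1\}$, and $|\omega|$ is the cyclic distance from $\omega$ to $0$. An *arc* is a set of cyclically consecutive indices. We put $e(\xi)=e^{2\pi\mathrm i\xi}$ and $\hat x_\omega=\sum_tx_te(-\omega t/m)$, and write $\langle f,|d|\rangle=\sum_\omega f_\omega|d_\omega|$. If $u$ is $h$-sparse, meaning that it has at most $h$ nonzero entries, then
$$\|\hat u\|_\infty\le\|u\|_1\le (h/m)\|\hat u\|_1.\tag{3}$$
Positive constants $c,C$ may change from line to line. They depend only on the fixed parameters of a statement, never on $m$ or $r$.

A *spectrum* is a nonzero even function $a:\mathbb Z_m\to[0,\infty)$. Its support is $S$, and its *dynamic range* is $\Delta=\max_Sa/\min_Sa$. A real series $x$ *has spectrum* $a$ if $|\hat x|=a$. CNNM *succeeds* if $x$ is the unique minimizer of (1).

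**Definition 2.1 (Tolerance and Horizon).** The tolerance $T_k(x)$ is the largest $h$ such that CNNM succeeds whenever at most $h$ entries are missing. The horizon $H_k(x)\ge T_k(x)$ is the largest $h$ such that it succeeds when the last $h$ entries are missing. Their minima over all series with spectrum $a$ are $T_k(a)$ and $H_k(a)$.

### 2.2 Convolution Rank and Kernel Size

The next observation holds for tensors of any order, with $m$ and $k$ the numbers of entries of the tensor and the kernel.

**Lemma 2.1.** Every nonzero tensor satisfies $r_k/k\ge r_m/m$ and $\mu_m=1$.

*Proof.* Let $F_S$ consist of the rows of the Fourier matrix indexed by the Fourier support. Then $r_m=|S|$, and $r_k$ is the rank of the columns of $F_S$ indexed by the kernel box. Choose $|S|$ independent columns of $F_S$. Translating their index set multiplies them by a common diagonal unitary matrix, so they stay independent. By averaging, some translate has at least $|S|k/m$ indices in the box. For $k=m$, the projections onto the row and column spaces commute with all shifts. They therefore have constant diagonals, which gives $\mu_m=1$. ∎

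### 2.3 Weights and Residuals

Let $V$ be the $k\times m$ matrix with unit columns $v_\omega=k^{-1/2}(e(-\omega j/m))_{0\le j<k}$. We have $VV^*=(m/k)I$, and any $k$ columns are independent. Applying the Fourier transform to $\mathcal A_k(x)$ shows that $r_k=\min(k,|S|)$ and
$$\|\mathcal A_k(x)\|_*=\sqrt{k/m}\,\Psi(x),\qquad \Psi(x)=\|V\operatorname{diag}(\hat x)\|_*.$$
Thus $\Psi$ is a trace Lasso norm [8] of $\hat x$.

**Definition 2.2 (Weights and Residuals).** Let $M=(\operatorname{diag}(a)V^*V\operatorname{diag}(a))^{1/2}$. The *weights* are $w_s=M_{ss}/a_s$ on $S$, and zero elsewhere. Let $P$ be the orthogonal projection onto the span of $\{v_s:s\in S\}$. The *residuals* are $g_\omega=\|(I-P)v_\omega\|_2$. Finally, put $\sigma(S)=\min_{\|z\|_2=1}\|\sum_{s\in S}z_sv_s\|_2$.

By conjugation, $w$ and $g$ are even. For $k=m$ they are the indicators of $S$ and of its complement. Residuals also make sense for a set $S$ that is not symmetric. From $VV^*=(m/k)I$ we obtain
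$$\sum_\omega(1-g_\omega^2)=\frac mk\min(k,|S|),\tag{4}$$
and, when $|S|<k$,
$$g_\omega^2=\frac mk\max_f\frac{|f(\omega)|^2}{\sum_{\xi\in\mathbb Z_m}|f(\xi)|^2}.\tag{5}$$
Here $f$ ranges over the nonzero *filters of length* $k$, that is, $f(\xi)=\sum_{0\le j<k}y_je(j\xi/m)$, that vanish on $S$.

**Lemma 2.2.** Let $x$ have spectrum $a$, and put $\phi_s=\hat x_s/a_s$. For real $u$ and $d=\hat u$, the one-sided directional derivative of $\Psi$ satisfies
$$\sqrt{k/m}\,\langle g^2,|d|\rangle\le\Psi'(x;u)-\sum_{s\in S}w_s\operatorname{Re}(\bar\phi_sd_s)\le\langle g,|d|\rangle.\tag{6}$$
Consequently, with $u$ supported on the missing entries:

(a) If $\langle w,|d|\rangle<\sqrt{k/m}\langle g^2,|d|\rangle$ for all real $u\ne0$, then CNNM succeeds for every series with spectrum $a$.

(b) If $\langle w,|d|\rangle>\langle g,|d|\rangle$ for some real $u$, or $\langle w,|d|\rangle>2\langle g,|d|\rangle$ for some complex $u$, then some series with spectrum $a$ is not a minimizer.

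**Lemma 2.3.** For $s\in S$ we have $\max\{\sigma(S),\sqrt{k/m}/\Delta\}\le w_s\le1$. Moreover, for all complex numbers $(z_t)_{t\in S}$,
$$w_s\le\Big\|v_s-\sum_tz_tv_t\Big\|_2+\sum_t|z_t|\frac{a_s}{a_t}.\tag{7}$$

### 2.4 Tools from Harmonic Analysis

We use two classical theorems on exponentials.

*Completeness* [9, Chapter 3]. If $0<\lambda_1<\lambda_2<\cdots$ and $\liminf j/\lambda_j>\alpha$, then the functions $e(\lambda_j\xi)$ span a dense subspace of $C[0,\alpha]$.

*Kahane's theorem* [10]. If $\Gamma\subset\mathbb Z$ and $\limsup_{L\to\infty}\sup_y|\Gamma\cap[y,y+L)|/L<\alpha$, then $\int_0^\alpha|\sum_{\gamma\in\Gamma}z_\gamma e(\gamma\xi)|^2d\xi\ge c\sum|z_\gamma|^2$ for some $c>0$ and all finite sums.

The first lemma below is a uniform discrete form of Kahane's theorem.

**Lemma 2.4.** Fix $0<\rho<\alpha\le1$ and an integer $\ell\ge1$. Suppose that $m\ge\ell$, that $\alpha m\le k\le m$, and that every arc of length $\ell$ contains at most $\rho\ell$ points of $S$. Then $\sigma(S)\ge c$.

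The second says that only local averages matter for consecutive missing entries. This principle goes back to Donoho and Logan [11].

**Lemma 2.5.** Let $u$ be supported on an arc of length $h$, and put $d=\hat u$. If $|\psi|\le1$ and $\kappa$ is a probability vector supported on $[-R,R]$, then
$$|\langle\psi-\psi*\kappa,|d|\rangle|\le8\pi R(h/m)\|d\|_1.$$

The third handles arbitrary missing entries. It is a weighted variant of universal $L^1$ discretization, for which see Dai and Temlyakov [12].

**Lemma 2.6.** There is an absolute constant $C_*\ge1$ with the following property. Let $m\ge2$, and partition $\mathbb Z_m$ into classes of size at most $\Lambda$. Let $X_\omega\in[0,1]$ be random variables such that the groups $(X_\omega)$ belonging to the different classes are independent. Let $1\le h\le m$ and $\nu=\Lambda h\log^3m/m$. With probability at least $0.9$, every $d=\hat u$ with $u$ real and $h$-sparse satisfies
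$$\langle X,|d|\rangle\le C_*\big(\langle\mathbb EX,|d|\rangle+\nu\|d\|_1\big),\qquad\langle\mathbb EX,|d|\rangle\le C_*\big(\langle X,|d|\rangle+\nu\|d\|_1\big).$$

## 3 Analysis and Constructions

### 3.1 Main Results

The Donoho–Stark theorem gives $H_m(x)+1\ge T_m(x)+1\ge m/(2r_m)$. So no kernel can improve $H_m+1$ or $T_m+1$ by a factor larger than $2r_m$. The first theorem reaches this order for forecasting, and nearly reaches it for arbitrary sampling.

**Theorem 3.1 (Maximal Gain).** Fix $\alpha\in(1/2,1)$. Let $m$ be large, $k=\lceil\alpha m\rceil$ and $1\le r\le m/2$. There is a spectrum $a$ with $\Delta\le C$ and $r<r_k=r_m\le r+C$ such that
$$H_k(a)\ge cm,\qquad T_k(a)\ge\frac{cm}{\log^3m},\qquad H_m(a)\le\frac{Cm}{r}.$$
For $r=m/2$, moreover, $H_m(a)=0$.

For these series, (2) covers fewer than $m/(4r)$ missing entries. The next theorem shows that the good kernel sizes can be confined to a narrow window around any prescribed ratio.

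**Theorem 3.2 (Every Kernel Ratio Is Needed).** Fix $\alpha\in(0,1)$ and $\epsilon>0$, and put $b=\lceil1/\alpha\rceil$. For every large multiple $m$ of $b$, there is a series $x$ with $\Delta\le C$ such that:

1. $T_k(x)\ge cm/\log^3m$ and $H_k(x)\ge cm$ for $k=\lceil\alpha m\rceil$.
2. If the $b$ entries at the multiples of $m/b$ are missing, then $x$ is not a minimizer for any kernel size $k'$ with $|k'-\alpha m|\ge\epsilon m$.

The failures in these two theorems occur for particular phases. A polynomial gain remains when $\mathrm{DFT}_{\ell_1}$ has to fail for all phases.

**Theorem 3.3 (Gain for All Phases).** Fix $\alpha\in(1/2,1)$. Let $m$ be a large power of two and $k=\lceil\alpha m\rceil$. There is a spectrum $a$ with $\Delta\le m^C$ such that every series $x$ with spectrum $a$ satisfies
$$T_k(x)\ge\frac{c\sqrt m}{\log^5m},\qquad T_m(x)\le C\log^2m.$$

The last theorem limits further improvement.

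**Theorem 3.4 (Limits).** Let $a$ be a spectrum on $\mathbb Z_m$, with $m\ge2$.

1. Fix $\alpha<1/2$. If $k\le\alpha m$, then $H_k(a)\le C(H_m(a)+1)\log(m\Delta)$.
2. Fix $A,\epsilon>0$ and let $m$ be large. Suppose that $\Delta\le m^A$ and that $T_m(x)<\log^Am$ for every series with spectrum $a$. Then $T_k(a)\le m^{1/2+\epsilon}$ for all $k$.
3. Fix $\delta,\Delta_0,\epsilon>0$ and let $m$ be large. If $|S|\ge\delta m$ and $\Delta\le\Delta_0$, then $T_k(a)\le\epsilon m$ for all $k$.

Part 1 shows that Theorem 3.1 is false for every $\alpha<1/2$. The default ratio $1/2$ recommended in [1] is therefore the critical one for forecasting. Part 2 shows that the exponent in Theorem 3.3 is sharp. Part 3 shows that the factor $\log^3m$ in Theorem 3.1 cannot be replaced by a constant.

### 3.2 On Spectra with Decaying Bands

Consider a band of frequencies whose density exceeds $k/m$. Each atom in the band, apart from the first few, is nearly a combination of its predecessors. The same effect makes a stationary process with a spectral gap predictable [13]. If the amplitudes decay geometrically along the band, then (7) makes almost all weights small.

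We place such bands so that their density at larger scales stays below $k/m$. The residuals are then large in any long stretch without bands. Random placement prevents a sparse perturbation from concentrating on the few large weights or avoiding the large residuals.

**Lemma 3.1.** Fix $0<\alpha<\beta\le1$ and $0<\tau<\alpha/\beta$. Fix a periodic set $\Pi\subset\mathbb Z$ with $\big||\Pi\cap I|-\beta|I|\big|\le2$ for every integer interval $I$. There are constants $n,\Lambda\in\mathbb N$, $\theta\in(0,1)$ and $c>0$, with $n$ as large as desired, such that the following holds for large $m$ and $k=\lceil\alpha m\rceil$.

Cut the integers in $[1,m/2)$ into consecutive *blocks* of length $\Lambda$, discarding the remainder. There is a family of disjoint intervals of length $n$, called *bands*, each inside a block, which cover at least a fraction $\tau$ of every block. For any nonempty subfamily, set $a_{\pm s}=\theta^{s-s_0}$ when $s\in\Pi$ lies in a chosen band with left endpoint $s_0$, and set $a=0$ elsewhere. Then $|S|\le k$, and
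$$\sqrt{k/m}\,\langle g^2,|d|\rangle-\langle w,|d|\rangle\ge c\|d\|_1\tag{8}$$
for $d=\hat u$, whenever the real vector $u$ is $(cm/\log^3m)$-sparse or is supported on an arc of length at most $cm$.

### 3.3 Discussions

**On Noise:** The recoveries in Theorems 3.1 and 3.2 are stable. Suppose that the observations have Euclidean error at most $\varepsilon$, and let $y$ minimize $\Psi$ among all series within $\varepsilon$ of them on $\Omega$. Write $y-x=u+u'$, with $u'$ supported on $\Omega$ and $u$ off $\Omega$. Then $\Psi(u')\le\|\hat u'\|_1\le m\|u'\|_2\le2m\varepsilon$. By convexity, (6) and (8),
$$0\ge\Psi(y)-\Psi(x)\ge c\|\hat u\|_1-2m\varepsilon.$$
Since $\|u\|_\infty\le\|\hat u\|_1/m$, we get $\|y-x\|_\infty\le C\varepsilon$.

**On Scope:** The theorems concern exact recovery, and a program that fails may still have a small error. The constructions are probabilistic and their constants are large. We do not claim that they explain the image and video experiments of [1]. The limits in Theorem 3.4 concern worst-case phases and depend on the dynamic range as stated.

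## 4 Mathematical Proofs

### 4.1 Proof to Lemmas 2.2 and 2.3

Take the polar decomposition $Z=V\operatorname{diag}(a)=QM$, where $Q$ is a partial isometry with the same kernel as $M$. Its columns $q_\omega$ have norm at most one and vanish off $S$. Since $M=Q^*Z$, we have $M_{st}=a_tq_s^*v_t$. In particular, $w_s=q_s^*v_s$.

Put $\phi=1$ off $S$ and $E=V\operatorname{diag}(\bar\phi d)$. By unitary invariance, $\Psi(x+\lambda u)=\|Z+\lambda E\|_*$. The standard description of the subdifferential of the nuclear norm [14] gives
$$\Psi'(x;u)=\operatorname{Re}\operatorname{tr}(Q^*E)+\|(I-P)E(I-Q^*Q)\|_*.$$
The first term is the sum in (6). The second equals $\|(I-P)V\operatorname{diag}(d)\|_*$. Indeed, if $|S|\le k$, then $Q^*Q$ is the coordinate projection onto $S$, where the columns of $(I-P)E$ vanish. If $|S|>k$, then $P=I$.

Splitting this matrix into columns gives the upper bound in (6). For the lower bound, pair it with $\sqrt{k/m}(I-P)V\operatorname{diag}(\operatorname{sgn}d)$, whose operator norm is at most one.

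Part (a) now follows from convexity. For (b) with real $u$, choose $\phi_s=-d_s/|d_s|$, and $\phi_s=1$ where $d_s=0$. These phases define a real series with $\Psi'(x;u)<0$.

For complex $u=u_1+\mathrm iu_2$, both $|\hat u_1|$ and $|\hat u_2|$ are at most $(|d_\omega|+|d_{-\omega}|)/2$ at $\omega$. As $g$ is even, $\langle g,|\hat u_l|\rangle\le\langle g,|d|\rangle$ for both $l$. For at least one $l$ we have $\langle w,|\hat u_l|\rangle\ge\langle w,|d|\rangle/2$, so the real case applies. This proves Lemma 2.2.

Clearly $w_s\le1$. Taking square roots in $M^2\succeq\sigma(S)^2\operatorname{diag}(a)^2$ gives $w_s\ge\sigma(S)$. Also $M\succeq M^2/\|M\|$, where $(M^2)_{ss}=a_s^2$ and $\|M\|\le\sqrt{m/k}\max a$. Hence $w_s\ge\sqrt{k/m}/\Delta$.

Finally, $M$ is Hermitian, so $a_t|q_s^*v_t|=a_s|q_t^*v_s|\le a_s$. Substituting this in
$$w_s=q_s^*\Big(v_s-\sum_tz_tv_t\Big)+\sum_tz_tq_s^*v_t$$
proves (7). ∎

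### 4.2 Proof to Lemma 2.4

Call a subset of $\mathbb Z$ *thin* if any $\ell$ consecutive integers contain at most $\rho\ell$ of its points. There are countably many finite thin sets. Placing translates of all of them more than $\ell$ apart produces one thin set. Fix $\alpha'\in(\rho,\alpha)$ and apply Kahane's theorem to this set on $[0,\alpha']$. Translating the frequencies does not change the integral, so one constant serves for all thin sets.

In particular, it serves for $\Gamma=S+m\mathbb Z$. So for each $s\in S$ there is $\varphi_s\in L^2[0,\alpha']$ of norm at most $C$ such that $\int\varphi_s(y)e(\gamma y)dy$ equals $1$ at $\gamma=s$ and $0$ on the rest of $\Gamma$.

Fix a smooth $\psi$ with integral one and compact support in $(0,\alpha-\alpha')$. Let $\chi_s$ be the convolution of $\varphi_s$ with $\psi(y)e(-sy)$, and put $F_s(\xi)=\int\chi_s(y)e(\xi y)dy$. Then $F_s$ takes the same values $1$ and $0$ on $\Gamma$, and $|F_s(\xi)|\le C(1+|\xi-s|)^{-2}$ on $\mathbb R$. Since $\chi_s$ is smooth and supported in $(0,\alpha)$, Poisson summation gives
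$$\sum_{l\in\mathbb Z}F_s(\omega+lm)=\frac1m\sum_{0\le j<k}\chi_s(j/m)e(j\omega/m)=v_\omega^*y_s$$
for some $y_s\in\mathbb C^k$.

Let $Y$ have columns $y_s$, and let $V_S$ have columns $v_s$, $s\in S$. Then $V_S^*Y=I$. The absolute row and column sums of $V^*Y$ are at most $C$, so $\|Y\|\le\|V^*Y\|\le C$. Therefore $\|z\|_2=\|Y^*V_Sz\|_2\le C\|V_Sz\|_2$. ∎

### 4.3 Proof to Lemma 2.5

Shifting $u$ preserves $|d|$, so we may assume that $d(\xi)=\sum_{0\le t<h}u_te(-t\xi/m)$. Bernstein's inequality in $L^1$ gives
$$\int_0^m|d'|\le\frac{2\pi h}m\int_0^m|d|\le\frac{2\pi h}m\Big(\|d\|_1+\int_0^m|d'|\Big).$$
If $h\le m/(4\pi)$, it follows that
$$\sum_\omega\big||d_{\omega+1}|-|d_\omega|\big|\le8\pi(h/m)\|d\|_1.$$
For larger $h$ this is trivial. A shift by $j$ therefore changes $|d|$ by at most $8\pi|j|(h/m)\|d\|_1$ in $\ell_1$. Averaging over $j$ with weights $\kappa$ proves the lemma. ∎

### 4.4 Proof to Lemma 2.6

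We combine Maurey's empirical method with a decomposition into level sets, in the manner of [15], [16]. Let $\mathcal K$ be the set of admissible $d$ with $\|d\|_1=m$. By (3), its diameter in $\ell_\infty$ is at most $2h$. Consider the $O(\log m)$ levels $\lambda=h2^{-j}\ge1/m$, $j\ge0$.

We claim that a subset of $\mathcal K$ of diameter at most $2\lambda$ splits into at most $\exp(Ch\log^2m/\lambda)$ sets of diameter at most $\lambda$. Subtract a fixed member. Each difference is $\hat z$ for a real $2h$-sparse $z$, and
$$\|z\|_2^2\le\|\hat z\|_\infty\|\hat z\|_1/m\le4\lambda.$$
So $\|z\|_1\le\sqrt{8h\lambda}$, and $\hat z$ is a convex combination of the $2m$ functions $\omega\mapsto\pm\sqrt{8h\lambda}\,e(-t\omega/m)$. Sample from this combination. By Hoeffding's inequality and a union bound over $\omega$, some average of $L=\lceil Ch\log m/\lambda\rceil$ of these functions is uniformly within $\lambda/2$ of $\hat z$. There are at most $(2m)^L$ such averages, which proves the claim.

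Iterating gives, at each level $\lambda$, a partition of $\mathcal K$ into at most $\exp(Ch\log^2m/\lambda)$ pieces of diameter at most $\lambda$. Choose a representative $\tilde d$ of each piece, and put $E_\lambda(d)=\{|\tilde d|\ge2\lambda\}$ for all $d$ in that piece. Then $\{|d|\ge3\lambda\}\subset E_\lambda(d)\subset\{|d|\ge\lambda\}$. Hence, pointwise,
$$\frac{|d|}6-\frac1m\le\sum_\lambda\lambda1_{E_\lambda(d)}\le2|d|.\tag{9}$$

For a fixed set $E$, the variable $Y=\Lambda^{-1}\sum_{\omega\in E}X_\omega$ is a sum of independent variables in $[0,1]$. By Chernoff's bound, each of the events $Y>2\mathbb EY+y$ and $Y<\mathbb EY/2-y$ has probability at most $e^{-y}$. Take $y=C'h\log^2m/\lambda$ with $C'$ large. With probability at least $0.9$, neither event occurs for any set $E_\lambda(d)$.

Multiply the resulting inequalities by $\lambda\Lambda$ and sum over the levels. The total additive error is $O(\Lambda h\log^3m)=O(\nu\|d\|_1)$. Now (9) gives both assertions. ∎

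### 4.5 Proof to Lemma 3.1

Choose $\tau'\in(\tau,\alpha/\beta)$. Choose $\gamma\le(\tau'-\tau)/10$ with $1/\gamma\in\mathbb N$, and put
$$\eta=\frac{\sqrt\alpha\,\gamma}{4C_*(C_*+2)}.$$
The remaining constants are chosen in the order $n_0,\theta,D,R,\Lambda,c$.

**Step 1: predictors.** For $s\in\Pi$, the positive integers $s-t$ with $t\in\Pi$ have density $\beta>\alpha$. By the completeness theorem, some finite sum satisfies
$$\Big|1-\sum_{t\in\Pi,\,t<s}z_te((s-t)\xi)\Big|\le\eta\qquad(0\le\xi\le\alpha).$$
Since $(k-1)/m<\alpha$, this implies $\|v_s-\sum z_tv_t\|_2\le\eta$. By periodicity, finitely many such sums serve all $s$. So we can fix $n_0$ and $\theta\in(0,1)$ such that all of them have $s-t\le n_0$ and $\theta\sum|z_t|\le\eta$. By (7), $w_s\le2\eta$ unless $s$ is among the first $n_0$ positions of its band.

**Step 2: bands.** Take $D\ge1/\gamma$ so large that $n_0\le\eta(1-\tau')D$ and $\beta\tau'+2/D<\alpha$. Put $n=\lfloor\tau'D\rfloor$. The length $\Lambda$ will be a multiple of $D$. Cut each block into cells of length $D$. Independently in each cell, choose a uniformly random subinterval of length $n$ as a candidate band.

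Let $W$ indicate the first $n_0$ positions of the candidate bands. Then $\mathbb EW_\omega\le\eta$, and the mean of $W$ over each block is always at most $\eta$.

An arc of length $LD$ meets at most $L+2$ cells or reflected cells. It therefore contains at most $(L+2)(\beta\tau'D+2)$ points of $S$. For a large fixed $L$, this is less than $\alpha LD$. Lemma 2.4 gives $\sigma(S)\ge c_1>0$ for every subfamily, with $c_1$ independent of $R$ and $\Lambda$. In particular, $|S|\le k$.

**Step 3: empty stretches.** We have $|v_s^*v_\omega|\le m/(2k|s-\omega|)$. So if $\omega$ is farther than $R$ from $S$, then
$$1-g_\omega^2\le c_1^{-2}\sum_{s\in S}|v_s^*v_\omega|^2\le C/R.$$
Choose a multiple $R$ of $D$ for which the right side is at most $1/2$, and put $\Lambda=R/\gamma$.

Independently in each block, choose a uniformly random *marker*. Delete the band of every cell that contains a point within $2R$ of a marker. A block loses at most $5R/D$ bands to its own marker and $4R/D$ to the others. The surviving bands thus cover a fraction at least $n/D-9\gamma\ge\tau$ of the block. They form our family.

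Let $G$ indicate the points within $R$ of the marker of their own block. Then $\mathbb EG_\omega\ge\gamma$ on the blocks, and the mean of $G$ over each block is always at least $\gamma$. A point with $G_\omega=1$ is farther than $R$ from every surviving band. It is also farther than $R$ from their reflections, because $|\omega+s|\ge|\omega-s|$ for $\omega,s\in(0,m/2)$.

Extend $G$ and $W$ evenly, and by zero to the at most $2\Lambda+2$ remaining frequencies. For every subfamily we then have
$$g^2\ge G/2,\qquad w\le W+2\eta.\tag{10}$$

**Step 4: arbitrary missing entries.** Apply Lemma 2.6 to $G$ and to $W$, taking each block together with its reflection as a class. Fix an outcome for which both applications hold, with $h=\lfloor cm/\log^3m\rfloor$. By (3), the remaining frequencies carry at most a fraction $(2\Lambda+2)h/m$ of $\|d\|_1$. Hence
$$\langle G,|d|\rangle\ge(\gamma/C_*-O(c))\|d\|_1,\qquad\langle W,|d|\rangle\le(C_*\eta+O(c))\|d\|_1.$$
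By (10), the left side of (8) is at least $(\sqrt\alpha\gamma/(4C_*)-O(c))\|d\|_1$. This proves (8) for small $c$.

**Step 5: consecutive missing entries.** The function $\psi=\sqrt\alpha\,G/2-W$ has mean at least $5\eta$ over every block and reflected block. So its mean is at least $4\eta$ over every arc of some large constant length. If $u$ is supported on an arc of length at most $cm$, with $c$ small, Lemma 2.5 gives $\langle\psi,|d|\rangle\ge3\eta\|d\|_1$. By (10), the left side of (8) is at least $\eta\|d\|_1$. ∎

### 4.6 Proof to Theorem 3.1

Apply Lemma 3.1 with $\Pi=\mathbb Z$, $\beta=1$ and $\tau\in(1/2,\alpha)$. Let $S^*$ be the support obtained from all bands. Then $|S^*|\ge\tau(m-2\Lambda-2)>m/2$.

Keep the bands in the first $J$ blocks, where $J$ is minimal subject to $|S|>r$. Then $|S|\le r+2\Lambda$ and $S=S^*\cap[-B,B]$, where $B=J\Lambda>r/2$. Since $|S|\le k$, we have $r_k=r_m=|S|$. The lower bounds on $H_k(a)$ and $T_k(a)$ follow from (8) and Lemma 2.2(a).

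By Lemma 2.2(b), $\mathrm{DFT}_{\ell_1}$ fails for some phases once a real $u$ on the missing entries has $\langle1_S,|d|\rangle>\|d\|_1/2$. For $r=m/2$, the last coordinate vector has this property, because $|d|\equiv1$. So $H_m(a)=0$.

For general $r$, fix $\tau_1\in(1/2,\tau)$. The set $S^*$ has density at least $\tau_1$ in every arc of some constant length. Let $u_t=(1-|t-(m-\ell)|/\ell)_+$, which is supported on the last $2\ell-1$ entries. Then $|d|$ is a Fejér kernel, so $\|d\|_1=m$ and $|d_\omega|\le m^2/(4\ell|\omega|^2)$. Apply Lemma 2.5 to $1_{S^*}$ and subtract the mass outside $[-B,B]$. This gives
$$\frac{\langle1_S,|d|\rangle}{\|d\|_1}\ge\tau_1-\frac{C\ell}m-\frac m{\ell r}.$$
Take $\ell=\lceil C_1m/r\rceil$ with $C_1$ large. Once $r$ exceeds a constant, we have $2\ell\le m$ and the right side exceeds $1/2$. For bounded $r$, the estimate $H_m(a)\le Cm/r$ is trivial. ∎

### 4.7 Proof to Theorem 3.2

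We may assume $\epsilon<\min(\alpha,1-\alpha)$. Put $\ell=\lceil16/\epsilon\rceil$. By Lemma 2.4, there is $\sigma_0>0$ such that $\sigma(S)\ge\sigma_0$ for all $k'\ge(\alpha+\epsilon)m$, provided that each arc of length $\ell$ contains at most $(\alpha+3\epsilon/4)\ell$ points of $S$.

Choose $\tau_1<\tau<1$ with $\sigma_0\tau_1>1-\tau_1$ and $\tau_1\alpha>\alpha-\epsilon$. Then choose a rational $\beta$ with
$$\alpha<\beta<\min(\alpha+\epsilon/2,\ \alpha/\tau).$$

Put $\vartheta=(b\beta-1)/(b-1)\in(0,1)$, and index the non-multiples of $b$ increasingly by $j\in\mathbb Z$. Let $\Pi$ contain all multiples of $b$, together with the $j$th non-multiple whenever $\lfloor j\vartheta\rfloor>\lfloor(j-1)\vartheta\rfloor$. This set is periodic, and its count in any interval $I$ differs from $\beta|I|$ by at most $2$.

Apply Lemma 3.1, keep all bands, and define $x$ by $\hat x=a$. Assertion 1 follows from Lemma 2.2(a).

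Each band contains at least $n/b-1$ multiples of $b$ and at least $\beta n-2$ points of $\Pi$. So for large $n$ and $m$,
$$|S\cap b\mathbb Z_m|\ge\tau_1m/b,\qquad|S|\ge\tau_1\beta m>(\alpha-\epsilon)m.$$
Let $u$ equal $-1/b$ at the multiples of $m/b$ and zero elsewhere. Then $d=-1_{b\mathbb Z_m}$.

If $k'\le(\alpha-\epsilon)m$, then $k'<|S|$, so $g=0$. The weights on $S$ are positive, and (6) gives $\Psi'(x;u)<0$.

Now let $k'\ge(\alpha+\epsilon)m$. An arc of length $\ell$ contains at most $\beta\ell+4\le(\alpha+3\epsilon/4)\ell$ points of $S$. By Lemma 2.3, $w_s\ge\sigma_0$ on $S$. Hence
$$\Psi'(x;u)\le(-\sigma_0\tau_1+1-\tau_1)\,m/b<0.\qquad∎$$

### 4.8 Proof to Theorem 3.3

**Step 1: exponentially small weights.** By the completeness theorem, there is a polynomial $q(\zeta)=\sum_{t=1}^{n_0}z_t\zeta^t$ with $|1-q|\le1/20$ on $\{e(\xi):0\le\xi\le\alpha\}$. Define the submultiplicative norm $\|\sum y_t\zeta^t\|_\theta=\sum|y_t|\theta^t$. Fix $\theta\in(0,1)$ with $\|q\|_\theta\le1/20$.

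We use the familiar amplification by a majority polynomial:
$$q_j=\sum_{j/2\le i\le j}\binom jiq^i(1-q)^{j-i}.$$
Both $\|q_j\|_\theta$ and the supremum of $|1-q_j|$ on the same set are at most $2^j(21/400)^{j/2}\le2^{-j}$.

Suppose that a band of consecutive frequencies has amplitude $\theta^l$ at distance $l$ from one endpoint, called its *head*. Use the coefficients of $q_{\lfloor l/n_0\rfloor}$ in (7), conjugated if the head is the right endpoint. At distance $l$ from the head we obtain
$$w_s\le\min\big(1,\,2^{1-\lfloor l/n_0\rfloor}\big).\tag{11}$$

**Step 2: the spectrum.** Put $\delta=(2-1/\alpha)/4$ and $n=\lceil K\log m\rceil$, with $K$ a large constant. Let $D\in[n^2,2n^2)$ be a power of two, and put $N=m/D$ and $p=1/(10\sqrt N)$. Call the multiples of $D$ *sites*.

The sites $0$ and $m/2$ are empty. Treat the sites $jD\in(0,m/2)$ independently. With probability $p$, leave the site empty. Otherwise choose a uniform sign and a uniform integer $\ell\in[(1-\delta)n,n]$. Place a band from $jD$ to the head $jD\pm\ell$, with amplitudes as in Step 1. Extend evenly. The dynamic range is at most $\theta^{-n}\le m^C$.

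Let $\mathcal R$ be the set of frequencies $jD+i$ whose *offset* $i$ satisfies $|i|\le n$. It contains $S$ and has $o(m)$ elements.

**Step 3: residuals.** Consider the filter
$$B(\xi)=\prod_{|i|\le n}\frac1N\sum_{t=0}^{N-1}e(t(\xi-i)/m).$$
It satisfies $|B|\le1$ and vanishes on $\mathcal R\setminus[-n,n]$. On $[-n,n]$ we have $|B|\ge\cos^{2n+1}(2\pi n/D)=1-o(1)$.

Put $k'=k-(2n+1)N=(\alpha-o(1))m$. Multiplying a filter of length $k'$ by $B(\xi-jD)$ gives a filter of length $k$. So (5) shows that, within $n$ of a site, $g_\omega^2$ is at least half the squared residual computed with kernel $k'$ and only that site's band. In particular, $g_\omega^2\ge1/2$ within $n$ of an empty site.

Next, let $\tilde g$ be the residual of the set $J=\{0,\dots,2n\}$ with kernel $k'$. By (4),
$$\sum_{\omega\notin J}(1-\tilde g_\omega^2)=(m/k'-1)(2n+1).$$
The function $\tilde g$ is symmetric about $n$. So the frequencies $-1,\dots,-n$ contribute at most half of this sum, which is $(1-4\delta+o(1))n$. Hence $\tilde g_{-i_0}^2\ge\delta$ for some $1\le i_0\le(1-2\delta)n$.

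For $i_0\le i\le n$, the translate $J-(i-i_0)$ contains $\{0,\dots,n\}$. Residuals are invariant under a common translation and increase when the set shrinks. So any subset of $\{0,\dots,n\}$ has squared residual at least $\delta$ at $-i$. The reflected statement holds as well.

For $\omega\in\mathcal R$ with offset $i$, set $G_\omega=1$ in two cases: the site is empty, or $|i|\ge(1-2\delta)n$ and the band points away from $\omega$. Set $G_\omega=0$ otherwise. We have shown that $g^2\ge\delta G/2$.

**Step 4: success of CNNM.** Let $W$ be the bound (11) on the bands and zero elsewhere. There are two kinds of offsets.

- If $|i|\ge(1-2\delta)n$, then $\mathbb EG_\omega\ge1/2$. Also $\mathbb EW_\omega\le C/n$, because (11) is summable in $l$ and $\ell$ is uniform.
- If $|i|<(1-2\delta)n$, then $\mathbb EG_\omega\ge p$. The distance to the head is at least $\delta n$, so $W_\omega\le1/m$ for large $K$.

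Thus $\mathbb EG\ge p$ and $\mathbb EW\le(C/n)\mathbb EG$ throughout $\mathcal R$.

Let $u$ be real and $h$-sparse. The function $1_{\mathcal R}$ is even and $D$-periodic, so $d1_{\mathcal R}$ is the transform of a real $Dh$-sparse vector. Apply Lemma 2.6 to $G$ and $W$, with sparsity $Dh$ and classes of size at most $4n+2$. For $h=\lfloor c\sqrt m/\log^5m\rfloor$, the ratio $\nu/p$ is $O(c)$. Put $\Sigma=\langle\mathbb EG,|d|\rangle\ge p\|d1_{\mathcal R}\|_1$. With probability at least $0.8$, all such $d$ satisfy
$$\langle G,|d|\rangle\ge(1/C_*-O(c))\Sigma,\qquad\langle W,|d|\rangle\le O(c+1/n)\Sigma.$$
For small $c$ and large $m$, the condition of Lemma 2.2(a) therefore holds whenever $d1_{\mathcal R}\ne0$. If $d1_{\mathcal R}=0$ and $d\ne0$, it also holds: $w$ vanishes off $S$, and $g>0$ there because $|S|<k$.

**Step 5: failure of $\mathrm{DFT}_{\ell_1}$.** The number $N_0$ of empty sites has mean at most $2+\sqrt N/10$. For large $m$, Markov's inequality gives $N_0\le\sqrt N/2$ with probability at least $3/4$. Fix an outcome that also satisfies Step 4.

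Let $x$ be any series with this spectrum. For $t\in\mathbb Z_N$, the sum
$$L_t=\sum_{jD\in S}\bar\phi_{jD}\,e(-jt/N)$$
is real, by symmetry. Its mean square over $t$ is $N-N_0>N_0^2$, so $|L_t|>N_0$ for some $t$.

The $D$-sparse vectors $u=\pm D^{-1}1_{t+N\mathbb Z_m}$ have transforms $\pm e(-\omega t/m)1_{D\mathbb Z_m}$. For $k=m$, (6) gives $\Psi'(x;u)=\pm L_t+N_0$, which is negative for one sign. Hence $T_m(x)<D\le C\log^2m$. ∎

### 4.9 Proof to Theorem 3.4

If $\mathrm{DFT}_{\ell_1}$ does not succeed, then convexity and (6) give a real $u\ne0$ on the missing entries with
$$\sum_{\omega\notin S}|d_\omega|\le\Big|\sum_{s\in S}\bar\phi_sd_s\Big|.\tag{12}$$
We also use the bound $w_s\ge1/(\sqrt m\,\Delta)$ from Lemma 2.3.

**Part 1.** Put $h=H_m(a)+1$, $\epsilon=(1-2\alpha)/3$ and $R=\lfloor c_1m/h\rfloor$, with $c_1$ small. If $R\le C_1\log(m\Delta)$, then $m\le Ch\log(m\Delta)$ and there is nothing to prove. So assume the opposite, with $C_1$ large.

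Let $\kappa(j)=\log^+(R/\max(|j|,1))$ and $\Phi=1_S*\kappa$. We have $\sum_j\kappa(j)=2R+O(\log R)$. By (12), some $u\ne0$ on the last $h$ entries has $\langle1_S,|d|\rangle\ge\|d\|_1/2$. Lemma 2.5, applied with $\kappa$ normalized, gives $\max\Phi\ge(1-\epsilon)R$.

Since $\kappa$ is convex on $\{1,\dots,m-1\}$, the function $\Phi$ is convex along every arc that avoids $S$. So its maximum is attained within distance one of some $s\in S$. As $\kappa$ is symmetric and unimodal, moving at most $y$ steps, where $1\le y\le R$, lowers $\Phi$ by at most
$$\sum_{|j|\le y}\kappa(j)\le Cy\log(3R/y).$$
Hence $\Phi(\omega)\ge(1-2\epsilon)R$ for $|\omega-s|\le\delta R$, with a small constant $\delta>0$.

Let $z\in\mathbb C^k$ be a unit vector orthogonal to all atoms in $S$. The entire function
$$F(\xi)=k^{-1/2}\sum_{j=0}^{k-1}z_j\,e\big((j-(k-1)/2)\xi/m\big)$$
vanishes on $S+m\mathbb Z$ and obeys $|F(\xi)|\le\exp(\pi\alpha|\operatorname{Im}\xi|)$. Jensen's formula on the disc of radius $R$ about $\omega$ gives
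$$\log|v_\omega^*z|=\log|F(\omega)|\le2\alpha R-\Phi(\omega).$$
Therefore $g_\omega\le\exp(-\epsilon R)$ for $|\omega-s|\le\delta R$. If no such $z$ exists, this holds because $g=0$.

Put $L=\lceil m/(\delta R)\rceil$ and $j=\lceil\log_2(4m^2\Delta)\rceil$, and define
$$\tilde d_\omega=\Big(\frac1L\sum_{t=0}^{L-1}e(-t(\omega-s)/m)\Big)^j.$$
Then $\tilde d_s=1$ and $|\tilde d|\le1$, while $|\tilde d_\omega|\le2^{-j}$ for $|\omega-s|\ge\delta R$. So
$$\langle g,|\tilde d|\rangle\le\frac1{4m\Delta},\qquad\langle w,|\tilde d|\rangle\ge\frac1{\sqrt m\,\Delta}.$$
The inverse transform of $\tilde d$ is supported on an arc of length at most $jL\le Ch\log(m\Delta)$. Shift this arc to the end of the series and apply Lemma 2.2(b).

**Part 2.** Assume $\epsilon<1/2$, and put $h=\lceil\log^Am\rceil$. By Hoeffding's inequality, there are signs $\phi_s=\phi_{-s}=\pm1$ with $|\sum_S\phi_se(-st/m)|\le C\sqrt{m\log m}$ for all $t$.

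For the series with these phases, (12) holds with an $h$-sparse $u$. Normalize so that $\|d\|_\infty=1$. Then $\|u\|_1\le h$, and hence $\sum_{\omega\notin S}|d_\omega|\le Ch\sqrt{m\log m}$. So the set
$$E=\{\omega\notin S:|d_\omega|>m^{-\epsilon/2}\}$$
has at most $m^{(1+\epsilon)/2+o(1)}$ elements. By (3), $\|d\|_1\ge m/h$, so at least $m/(2h)$ frequencies have $|d_\omega|\ge1/(2h)$.

Apply (4) to the set $E$ with kernel size $K=4h(|E|+1)\le m$. The sum there is less than $m/(4h)$. So some $\omega_0$ with $|d_{\omega_0}|\ge1/(2h)$ has squared residual at least $1/2$. Let $z\in\mathbb C^K$ be the normalized residual vector at $\omega_0$, and put $f_\omega=z^*v_\omega$, using atoms of length $K$. Then $f$ is the transform of a $K$-sparse vector, $|f|\le1$, $f=0$ on $E$, and $|f_{\omega_0}|\ge1/2$.

Let $j=\lceil2(A+2)/\epsilon\rceil$. The pointwise product $\tilde d=d^jf$ is the transform of a vector with at most $h^jK\le m^{1/2+\epsilon}$ nonzero entries. Off $S$ we have $|\tilde d|\le m^{-A-2}$, whereas $|\tilde d_{\omega_0}|\ge(2h)^{-j}/2$. For large $m$ this forces $\omega_0\in S$. For every kernel size $k$, then,
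$$\langle w,|\tilde d|\rangle\ge m^{-A-1/2}(2h)^{-j}/2>2m^{-A-1}\ge2\langle g,|\tilde d|\rangle,$$
and Lemma 2.2(b) applies.

**Part 3.** If $k\le|S|$, then $g=0$, and $T_k(a)=0$ by Lemma 2.2(b). Otherwise $w_s\ge w_0:=\sqrt\delta/\Delta_0$ on $S$.

Take a smooth $1$-periodic function $\chi(\xi)=\sum_j\chi_je(j\xi)$ with $\chi_0=1$, supported within $\epsilon/4$ of the integers. Fix an integer $\ell\ge1/\epsilon$ with $\sum_{|j|>\ell}|\chi_j|\le w_0/5$.

Szemerédi's theorem [17] says that, for large $m$, every subset of $\{0,\dots,m-1\}$ of size at least $\delta m$ contains an arithmetic progression of $2\ell+1$ distinct terms. Let $s+jq$, $|j|\le\ell$, be such a progression in $S$, and put
$$u_t=e(st/m)\,\chi(qt/m)/m.$$
Modulo one, the numbers $qt/m$ run evenly through at least $2\ell+1$ equally spaced points. So $u$ is $\epsilon m$-sparse. Its transform is $d=\sum_j\chi_j1_{\{s+jq\}}$. Hence $\langle g,|d|\rangle\le w_0/5$, while $\langle w,|d|\rangle\ge w_0|d_s|\ge4w_0/5$. Lemma 2.2(b) finishes the proof. ∎

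## 5 Conclusion and Future Work

The rank condition (2) cannot certify any advantage of CNNM over $\mathrm{DFT}_{\ell_1}$. Nevertheless, for forecasting the advantage can have the largest order that the Donoho–Stark bound permits, and for arbitrary sampling it can come within a factor $\log^3m$ of that order. In our examples it arises from the amplitudes of neighboring frequencies, and it can vanish under a small change of the kernel ratio.

Three questions remain. The first is the largest forecasting gain at exactly $k=m/2$. The second is the precise loss under arbitrary sampling, which for bounded dynamic range is unbounded and at most $O(\log^3m)$. The third is whether Theorem 3.4 holds without any dependence on the dynamic range.
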